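# Remembering Costs Twice: A Computational Lower Bound for Tracking a Small Pool of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor with long-term memory competes with a sequence of experts that switches $k$ times in $T$ rounds within an unknown pool of $m$ out of $n$ experts. Freund's exponential-time algorithm pays $k\log(T/k)$ bits for the switching times. Efficient algorithms, starting with that of Bousquet and Warmuth, pay this term twice, and closing the gap is a long-standing open problem. Treating the expert sequence as a path, and letting the adversary release relaxed hints about its transitions, we obtain three results for binary prediction under logarithmic loss. (i) A learner that pays less than twice can detect locally low-rank structure in a labelled random graph. (ii) Under the standard hardness conjecture for noisy 4-XOR, no polynomial-time learner can replace the coefficient $2$ in the known regret bound by a smaller constant. (iii) Freund's bound is already unattainable if noisy $r$-XOR is hard with $N^{1+\delta}$ equations for some $r$ and some $\delta>0$. The lower bounds hold for arbitrary randomized learners, on instances with $T/k=\Theta(\log n)$.

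## 1 Introduction

A system that meets the same tasks repeatedly should recall a solution more cheaply than it first learned it. Freund (2000) made this requirement precise for prediction with expert advice. The comparator changes its expert $k$ times in $T$ rounds, but uses only $m$ of the $n$ experts. Up to $O(k)$, the relevant regret bounds have the form

$$
B_c:=m\log\frac nm+k\log m+c\,k\log\frac Tk. \tag{1}
$$

The three terms pay for the pool, for the member used after each switch, and for the switching times.

A Bayesian mixture over all comparators has $c=1$, but takes exponential time. Bousquet and Warmuth (2002) gave the first efficient algorithm and observed that its bound pays twice for the switching times. Koolen et al. (2012) obtained $B_2+O(k)$ in time $O(n)$ per round. They interpreted the factor two as a coordination cost, since one expert falls asleep at each switch and another wakes up. Robinson and Herbster (2021) listed the remaining gap first among the open problems on switching with memory. They removed the second charge for the first appearance of each expert, so that it is paid only on returns.

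It has been unclear whether the second charge comes from these algorithms or from the problem. Bousquet and Warmuth showed that finding the best comparator offline is NP-hard. However, an online learner need not find a comparator, so this gives no regret lower bound. A lower bound also needs exact accounting. One sequence must force all three terms of $B_1$, and then force more.

Our objective is to determine the smallest $c$ that is possible in polynomial time. Our construction resembles a device from the analysis of self-distillation by Uemura and Suzuki (2026). They regard a solution as a path and give hints only about its few essential transitions. Each hint is relaxed into a likelihood factor that reweights rollouts, and a coverage condition ensures that suitable rollouts exist. In our setting, the hints come from the adversary. Random experts play the role of rollouts, and the essential transitions are the switches. Every switch belongs to two experts and therefore appears in two hints. The comparator profits from both appearances, while an efficient learner cannot tell that they are related.

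**Summary of contributions.**

- We turn any learner with coefficient below $2$ into a test for locally low-rank labellings of random graphs (Proposition 1). This step is unconditional.
- Under the noisy 4-XOR conjecture, we prove that the best coefficient for efficient learners is exactly $2$ (Theorem 1). To our knowledge, no lower bound above the information-theoretic value $1$ was known.
- Under hardness of noisy $r$-XOR at any superlinear polynomial density, we prove that the coefficient is at least $1+1/(r-1)$ (Theorem 2).

Under either assumption, no efficient algorithm closes the gap to Freund's bound.

### 1.1 Related work

**Tracking with memory.** Without the pool restriction, Fixed Share pays once for the switching times, but pays $\log n$ at every switch (Herbster and Warmuth, 1998). Long-term memory has been studied through mirror descent (Cesa-Bianchi et al., 2012) and through reductions that also cover bandits (Zheng et al., 2019). It has been extended to multiple tasks (Herbster et al., 2020) and to online convex optimization (Assos et al., 2026). We consider the original problem, in which all $n$ forecasts are given explicitly and the learner may spend time polynomial in $n$.

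**Average-case hardness of learning.** Lower bounds against unrestricted learners commonly turn the learner into a test that separates structured data from random data (Kearns and Valiant, 1994; Daniely et al., 2014; Daniely and Vardi, 2021). We follow this plan. Here, however, efficient learning is possible, and the reduction has to preserve one coefficient of the regret bound. Appendix A credits the other tools that we use.

## 2 Problem Setup

Logarithms are in base two, and $[n]=\{1,\dots,n\}$.

### 2.1 Tracking a small pool

In round $t$, each expert $j$ announces a distribution $p_{t,j}$ on $\{0,1\}$. The learner sees these forecasts and announces a distribution $\hat p_t$. The outcome $y_t$ is then revealed.

The *gain* of a forecast $p$ is $\log(2p(y_t))$, the number of bits that it saves over a fair coin. A comparator is a sequence $(i_t)$ of experts with $k$ switches and $m$ distinct members. The regret against it is the difference of the total gains,

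$$
\sum_t\log p_{t,i_t}(y_t)-\sum_t\log\hat p_t(y_t).
$$

The learner is told $(n,T,k,m)$ and may be randomized. It is *efficient* if it runs in time polynomial in $n$, $T$ and the bit length of the forecasts. It *attains coefficient $c$* if there is a constant $C$ such that its expected regret is at most $B_c+Ck$ for all parameters, forecasts, outcomes and comparators with $k\ge1$.

Freund's mixture has regret at most $\log\bigl[\binom nm\binom{T-1}km(m-1)^k\bigr]$, so it attains coefficient $1$. The efficient algorithm of Koolen et al. (2012) has regret at most

$$
m\log n+(k-m+1)\log m+2k\log\frac{T-1}k+2(k+1)\log e, \tag{2}
$$

in the form stated by Robinson and Herbster (2021, Section 2). It therefore attains coefficient $2$.

### 2.2 Noisy XOR

An instance of noisy $r$-XOR on $N$ variables is a list of independent uniform $r$-subsets $S\subseteq[N]$, each with a label in $\mathbb F_2$. In the *planted* case, a secret $x\in\mathbb F_2^N$ is drawn uniformly, and each label is $\sum_{i\in S}x_i$ plus independent Bernoulli$(\eta)$ noise. In the *null* case, the labels are independent fair bits. The advantage of a test is its planted acceptance probability minus its null acceptance probability.

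We write $\mathrm{XOR}(r,\beta)$ for the following statement: for every constant $\eta\in(0,1/2)$, no randomized polynomial-time test with $\lceil N^\beta\rceil$ equations has advantage at least $1/2$ for all large $N$.

**Assumption 1 (Noisy 4-XOR).** $\mathrm{XOR}(4,\beta)$ holds for every $\beta<2$.

Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). The conjectured threshold is $N^{r/2}$ equations. Polynomial-time algorithms are known at this density, up to logarithmic factors (Allen et al., 2015). Polynomially below it, there are lower bounds for sum-of-squares (Schoenebeck, 2008; Kothari et al., 2017) and for statistical algorithms (Feldman et al., 2015).

Some complexity assumption is needed. Freund's forecasts are ratios of sums computable in $\#\mathrm P$, so an unconditional lower bound would prove $\mathrm{FP}\ne\#\mathrm P$.

## 3 Main results

Suppose an expert serves on $D/2$ sections of time, and each endpoint of a section has $2^q$ possible positions. Its transitions then form a matrix $\Omega\in\mathbb F_2^{D\times q}$. An exact hint would reveal $\Omega$, and the learner could use it to predict the hints of the neighbouring experts. We relax the hint by adding a low-rank mask and sparse noise.

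Let $\pi$ be the law of $XY$, where $\ell$ is uniform on $\{0,\dots,D\}$ and, given $\ell$, the matrices $X\in\mathbb F_2^{D\times\ell}$ and $Y\in\mathbb F_2^{\ell\times q}$ are independent and uniform. The likelihood of a hint $U\in\mathbb F_2^{D\times q}$ is

$$
\chi(U\mid\Omega):=(1-\eta)^{Dq}\sum_W\pi(W)\,\epsilon_{\rm rel}^{\,|U+\Omega+W|},
\qquad \epsilon_{\rm rel}:=\frac\eta{1-\eta}, \tag{3}
$$

where $|\cdot|$ counts ones. This is a probability distribution in $U$. The notation $\epsilon_{\rm rel}$ for the factor per mismatch follows Uemura and Suzuki (2026). We add the mask $W$ to hide the relation between neighbouring hints.

### 3.1 From a learner to a test

Fix an even integer $D$. A *$D$-graph* with $K$ edges is a pair of $D$-to-one maps $L,R:[K]\to[K/D]$. We view it as a $D$-regular bipartite multigraph in which edge $e$ joins the left vertex $L(e)$ to the right vertex $R(e)$. A random $D$-graph is *$A$-diffuse* if every value of $(L,R)$ has probability at most $A^KK^{-2K}$.

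Put

$$
q:=\lceil\log\log 2K\rceil,\qquad \lambda:=2^q,\qquad d:=D/2,\qquad V:=K/d.
$$

Thus $V$ is the number of vertices, and $\log 2K\le\lambda<2\log 2K$. Each edge carries a label $z_e\in\mathbb F_2^q$. A *$(\rho,\eta)$-explanation* of the labels is a decomposition

$$
z_e=w_{e,g}+w_{e,g'}+\xi_e\qquad\text{for each edge $e$ with endpoints $g,g'$},
$$

such that

$$
\sum_g\dim\operatorname{span}\{w_{e,g}:e\ni g\}\le\rho K,
\qquad \sum_e|\xi_e|\le2\eta Kq.
$$

Every labelling has an explanation with $\rho=1$. Smaller values of $\rho$ indicate structure.

The tracking parameters associated with $(D,K)$ are

$$
\begin{gathered}
n=n_0+1,\qquad n_0=2^{(3d+3)\lambda},\qquad m=V+1,\qquad k=K+V+1,\\
T=2\lambda(K+1)+1+V\bigl(d\lceil\log K\rceil+\log n_0+Dq\bigr).
\end{gathered} \tag{4}
$$

For fixed $D$, the number $n$ is polynomial in $K$. Moreover, $\lambda k\le T\le14\lambda K$.

**Proposition 1 (A learner detects local low rank).** *Fix an even $D$, constants $A,\rho,c\ge0$ and a rational $\eta\in(0,1/2)$. Let $\psi(\eta)=2\eta\log\frac1\eta+2\log\frac1{1-\eta}$, and suppose*

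$$
\gamma:=2-\rho-\frac1D-\psi(\eta)-c\Bigl(1+\frac2D\Bigr)>0. \tag{5}
$$

*Suppose an efficient learner has worst-case expected regret at most $B_c$ at the parameters (4), for all large multiples $K$ of $D$. Then there is a randomized polynomial-time test with the following properties for all large $K$.*

1. *It accepts every labelled $D$-graph that has a $(\rho,\eta)$-explanation with probability at least $1/\lambda$.*
2. *It accepts with probability at most $2^{-K}$ when the graph is $A$-diffuse and the labels are uniform and independent of each other and of the graph.*

*Sketch of proof.* Euler tours arrange the graph along the time axis, so that vertices become pool members and edges become switches. In a first phase, all experts guess at random. Every admissible pattern of $d$ winning runs is then realized by many experts. In a second phase, the outcomes spell one hint per vertex, and the two hint rows for a switch differ by the label of its edge. An explanation yields a comparator that saves about $(2-\rho)q$ hint bits per switch. With uniform labels, no learner saves more than $O(K)$ bits, except with exponentially small probability. The full proof is in Appendix B.2. ∎

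### 3.2 Optimality of the coefficient two

Proposition 1 reduces the problem to finding pseudorandom labels that have an explanation with small $\rho$. Noisy 4-XOR near its threshold supplies them. The first halves of the equations form a dense graph, which can be cut almost entirely into complete bipartite graphs $K_{h,h}$. The $h^2$ half-sums in one piece span at most $2h$ dimensions. The second halves behave in the same way, which gives $\rho=O(1/h)$.

**Theorem 1 (Efficient learners pay twice).** *Suppose Assumption 1 holds, and fix $\varepsilon\in(0,1)$. There is a family of parameters with*

$$
k\to\infty,\qquad m\le\varepsilon k,\qquad n\le k^{O(1)},\qquad T/k=\Theta(\log n),
$$

*such that every efficient learner has, for infinitely many members of the family, worst-case expected regret greater than*

$$
m\log\frac nm+k\log m+(2-\varepsilon)\,k\log\frac Tk.
$$

*The implied constants depend only on $\varepsilon$. Consequently, the smallest coefficient attained by an efficient learner is exactly $2$.*

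On this family, the excess of the best efficient regret over Freund's bound lies between $(1-\varepsilon)k\log(T/k)-O(k)$ and $k\log(T/k)+O(k)$, with the lower bound holding infinitely often. Nearly every switch is a return to an earlier expert. The theorem is therefore consistent with the saving on first appearances obtained by Robinson and Herbster (2021).

**Remark 1 (Scope).** Theorem 1 concerns the additive gap and guarantees that hold for all parameters. On the hard family, the gap is $\Theta(k\log\log n)$ and the total regret is $\Theta(k\log n)$. We claim no multiplicative separation, and no lower bound beyond coefficient $1$ when $T/k$ is much larger than $\log n$.

**Remark 2 (Finite losses and portfolios).** Clipping all expert forecasts to $[1/T,1-1/T]$ costs the comparator at most two bits and changes nothing else in the proofs. The lower bounds also apply to online portfolio selection, because a portfolio algorithm becomes a learner for our game by averaging the forecasts with its weights.

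### 3.3 A separation under a weaker assumption

Theorem 1 uses the conjectured threshold $N^2$ at full strength. Ruling out Freund's bound needs much less.

**Theorem 2 (Freund's bound is not efficiently attainable).** *Suppose $\mathrm{XOR}(r,\beta)$ holds for some $r\ge3$ and some $\beta>1$. Then no efficient learner attains a coefficient smaller than $1+\frac1{r-1}$.*

For example, hardness of noisy 3-XOR with $N^{1.01}$ equations forces a coefficient of at least $3/2$.

## 4 Conclusion

We studied the price of computational efficiency in tracking a small pool of experts. Relaxed hints let a comparator profit twice from each switching time, while low-rank masks keep an efficient learner from doing the same. Under the noisy 4-XOR conjecture, the factor two in the known regret bound cannot be lowered.

**Future work.** It would be useful to derive the coefficient two from a generic assumption, such as the existence of one-way functions. Two other questions are the corresponding lower bound for square loss and the exact gap when $m$ is a large fraction of $k$.

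## Appendix A: Additional related work

**Local structure on graphs.** A labelling with an explanation is a noisy word in the dual of a Tanner code (Tanner, 1981). It also resembles the output of a generator of block locality two (Lin and Tessaro, 2017).

**Tools for random equations.** Splitting a constraint of even arity into halves is familiar from spectral refutation (Goerdt and Krivelevich, 2001). Lemma 5 combines a standard hybrid argument with the rerandomization of a linear secret used by Regev (2005). We also use the theorem of Kővári, Sós and Turán (1954): a simple bipartite graph with $N$ vertices on each side and no copy of $K_{h,h}$ has $O_h(N^{2-1/h})$ edges.

## Appendix B: Construction and proofs

Constants in $O(\cdot)$ may depend on the fixed quantities $D,A,\rho,\eta,c,r$, but not on $K$ or $N$. We ignore the exponentially small errors caused by sampling rational probabilities with fair bits.

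### B.1 The tracking instance

We are given a labelled $D$-graph. Number its vertices $1,\dots,V$, and fix an identification of $[\lambda]$ with $\mathbb F_2^q$.

**Schedule.** All degrees are even, so each component has a closed Euler tour $g_1,e_1,g_2,\dots,g_\ell,e_\ell,g_1$. Compute one for each component, and concatenate the lists $(g_1,\dots,g_\ell)$. This gives a *schedule* $\sigma\in[V]^K$. We call $\sigma_s$ the owner of section $s$. Every vertex owns exactly $d$ sections, and no two of them are consecutive.

For $1\le s<K$, boundary $s$ lies between sections $s$ and $s+1$. If both sections come from the same tour, the boundary carries the tour edge between them. Otherwise it is a *junction*. No edge is carried twice, and there are fewer than $K/D$ junctions.

**Hints.** Give each section two rows $u_s^{\rm in},u_s^{\rm out}\in\mathbb F_2^q$. They are independent and uniform, except that

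$$
u_{s+1}^{\rm in}:=u_s^{\rm out}+z_e\qquad\text{when boundary $s$ carries edge $e$}. \tag{6}
$$

The hint $U_g\in\mathbb F_2^{D\times q}$ lists the rows $u_s^{\rm in},u_s^{\rm out}$ of the sections owned by $g$, in increasing order of $s$.

**Phase I.** The rounds are numbered $0,\dots,2\lambda(K+1)$, and their outcomes are independent fair bits. One *neutral* expert forecasts $1/2$ throughout both phases. In every round of Phase I, each of the other $n_0$ experts guesses an independent fair bit and gives it probability one. A correct guess has gain $1$.

For $0\le s\le K$ and $\omega\in[\lambda]$, put $t(s,\omega)=2\lambda s+\omega$. An expert *covers* section $s$ with entry $\omega$ and exit $\omega'$ if

- its guesses are right in rounds $t(s-1,\omega),\dots,t(s,\omega')-1$, and
- its guesses are wrong in rounds $t(s-1,\omega)-1$ and $t(s,\omega')$.

This run has length less than $3\lambda$. It contains the *core* of section $s$, which consists of the $\lambda$ rounds $2\lambda s-\lambda+1,\dots,2\lambda s$. Hence the entry and exit of a covered section are unique.

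The *signature* of an expert lists all sections that it covers, with their entries and exits. Experts with the same signature form a *class*. Number the members of each class from $0$.

**Phase II.** There are $V$ stages. The outcomes of stage $g$ spell three strings.

1. The *address* is the increasing list of the sections owned by $g$, written in $d\lceil\log K\rceil$ bits.
2. The *lottery* consists of $\log n_0$ fresh fair bits.
3. The *hint* is $U_g$, written in $Dq$ bits.

An expert that covers exactly $d$ sections forecasts as follows in every stage.

1. It predicts with certainty that the address is the list of the sections that it covers.
2. Suppose it has number $i$ in a class of size $\nu$, and let $f=\lfloor\log\nu\rfloor$. It predicts with certainty that the first $f$ lottery bits spell $i\bmod 2^f$, and forecasts $1/2$ on the rest.
3. It predicts the hint with the successive conditional distributions of $\chi(\cdot\mid\Omega)$, where $\Omega$ lists its entries and exits in increasing order of section.

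All other experts forecast $1/2$.

The total number of rounds is the $T$ of (4). Since $2^{Dq}=\lambda^D$, all forecasts are rational numbers computable in time polynomial in $K$. They are defined for every outcome string, and depend only on the experts' guesses and on past outcomes.

### B.2 From a learner to a test

**Sketch of proof of Proposition 1.**

- Show that a large gain is unlikely when the labels are uniform (Lemma 1).
- Bound from below the probability of each admissible signature (Lemma 2).
- Convert an explanation into switching times that make the hints likely (Lemma 3).
- Assemble a comparator and compare its gain with $B_c$ (Lemma 4).

Let $G$ denote the total gain of the learner.

**Lemma 1 (Uniform labels cannot be compressed).** *If the graph is $A$-diffuse and the labels are independent and uniform given the graph, then every learner satisfies $\mathbb P(G\ge\theta)\le(4A)^K2^{-\theta}$ for all $\theta$.*

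*Proof.* Consider an ideal experiment in which all outcomes are fair bits, independent of each other and of the coins of the experts and the learner. Each factor $2\hat p_t(y_t)$ then has conditional mean one. Hence $\mathbb E\,2^G=1$, and $\mathbb P(G\ge\theta)\le2^{-\theta}$.

Now consider the actual experiment. Given the graph, all hint rows are independent and uniform, by (6). Thus all outcomes other than the addresses have their ideal joint law and are independent of the addresses. It remains to compare the laws of the addresses.

The addresses determine $\sigma$. Given $\sigma$ and the set of junctions, we recover the closed tours, and therefore the multiset of endpoint pairs of the $K$ edges. There are at most $2^K$ sets of junctions, and at most $K!$ pairs $(L,R)$ with a given multiset. Each value of the concatenated addresses therefore has probability at most

$$
2^K\,K!\,A^KK^{-2K}\le(2A)^KK^{-K}.
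$$

Its ideal probability is $2^{-K\lceil\log K\rceil}\ge(2K)^{-K}$. So the actual law is pointwise at most $(4A)^K$ times the ideal law. ∎

**Lemma 2 (Coverage).** *Fix $d$ sections, no two of them consecutive, and an entry and an exit for each. Let $\Lambda$ be the total length of the corresponding runs. For large $K$, with probability at least $1-4/K^2$, at least $n_02^{-\Lambda-2d-2}$ experts have exactly this signature.*

*Proof.* The indicators of correct guesses are independent fair bits across experts and rounds. The conditions for section $s$ concern only rounds in $[2\lambda(s-1),\,2\lambda s+\lambda]$. These intervals are disjoint for sections that are not consecutive. An expert therefore meets all the prescribed conditions with probability $2^{-\Lambda-2d}$.

Condition on this event, and let $s'$ be any other section. No round in its core has been prescribed to be right. Only the last round of the core can have been prescribed at all, and then it is wrong. Hence $s'$ is covered with conditional probability at most $2^{-\lambda}\le1/(2K)$. By a union bound, the exact signature has probability at least $2^{-\Lambda-2d-1}$.

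The class size is thus binomial with mean

$$
\mu\ge n_02^{-\Lambda-2d-1}\ge2^{3\lambda-2d-1}\ge K^2,
$$

where we used $\Lambda\le3d\lambda$ and $2^\lambda\ge2K$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4/\mu$. ∎

For $\omega_0,\dots,\omega_K\in\mathbb F_2^q$, let $\Omega_g$ list the rows $\omega_{s-1},\omega_s$ of the sections $s$ owned by $g$, in increasing order of $s$.

**Lemma 3 (Gain from the hints).** *If the labels have a $(\rho,\eta)$-explanation, then there are $\omega_0,\dots,\omega_K$, determined by the graph, the explanation and the hints, such that*

$$
\sum_g\bigl(Dq+\log\chi(U_g\mid\Omega_g)\bigr)\ge\Bigl(2-\rho-\frac1D-\psi(\eta)\Bigr)Kq-O(K).
$$

*Proof.* If boundary $s$ carries edge $e$, put $\omega_s=u_s^{\rm out}+w_{e,\sigma_s}$. By (6),

$$
u_s^{\rm out}=\omega_s+w_{e,\sigma_s},\qquad
u_{s+1}^{\rm in}=\omega_s+w_{e,\sigma_{s+1}}+\xi_e.
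$$

If $s$ is a junction or $s=K$, put $\omega_s=u_s^{\rm out}$. Finally, put $\omega_0=u_1^{\rm in}$.

We can now write $U_g=\Omega_g+W_g+\Xi_g$, where $\Xi_g$ holds the noise rows $\xi_e$. Every row of $W_g$ is zero or one of the vectors $w_{e,g}$, apart from the rows $u_{s+1}^{\rm in}+\omega_s$ at junctions. There is one such row per junction. Therefore

$$
\sum_g\operatorname{rank}W_g\le(\rho+1/D)K,\qquad \sum_g|\Xi_g|\le2\eta Kq.
$$

A rank factorization shows that $\pi(W)\ge2^{-(D+q)\operatorname{rank}W}/(D+1)$. Keeping only the term $W=W_g$ in (3), we obtain

$$
\log\chi(U_g\mid\Omega_g)\ge-(D+q)\operatorname{rank}W_g-\log(D+1)-|\Xi_g|\log\frac1\eta-Dq\log\frac1{1-\eta}.
$$

Sum over $g$ and use $VD=2K$. ∎

**Lemma 4 (A comparator with large gain).** *Fix a labelled graph with a $(\rho,\eta)$-explanation. For large $K$, with probability at least $1/2$, the instance has a comparator with exactly $k$ switches and $m$ experts whose gain is at least $B_c+\gamma Kq-O(K)$.*

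*Proof.* Condition on the hints, which are independent of Phase I, and take $\omega_0,\dots,\omega_K$ from Lemma 3. Assign to vertex $g$ the signature made of its sections $s$, with entries $\omega_{s-1}$ and exits $\omega_s$. Let $\Lambda_g$ be its total run length and $\nu_g$ the size of its class. By Lemma 2, with probability at least $1-4V/K^2\ge1/2$,

$$
\log\nu_g\ge\log n_0-\Lambda_g-2d-2\qquad\text{for all }g. \tag{7}
$$

Assume (7). Let $j_g$ be the member of this class whose number is spelled by the first $\lfloor\log\nu_g\rfloor$ lottery bits of stage $g$. The experts $j_g$ are distinct, because their signatures are distinct.

The comparator follows these experts in turn:

- the neutral expert, before round $t(0,\omega_0)$;
- expert $j_{\sigma_s}$ in rounds $t(s-1,\omega_{s-1}),\dots,t(s,\omega_s)-1$, for $s=1,\dots,K$;
- the neutral expert, for the rest of Phase I;
- expert $j_g$ in stage $g$, for $g=1,\dots,V$.

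These $K+V+2$ intervals are nonempty, and consecutive intervals use different experts. The comparator thus has exactly $k$ switches and $m$ experts.

Expert $j_g$ contributes $\Lambda_g$ in Phase I. In stage $g$, it contributes $d\lceil\log K\rceil$ on the address, at least $\log\nu_g-1$ on the lottery, and $Dq+\log\chi(U_g\mid\Omega_g)$ on the hint. By (7), the terms $\Lambda_g$ cancel. With Lemma 3, the total gain is at least

$$
V\log n_0+K\log K+\Bigl(2-\rho-\frac1D-\psi(\eta)\Bigr)Kq-O(K). \tag{8}
$$

On the other hand, $k-m=K$, $\log n_0=O(\log K)$ and $\log(T/k)\le q+4$. Hence

$$
\begin{aligned}
B_c&=m\log n+K\log m+c\,k\log(T/k)\\
&\le V\log n_0+K\log K+c\Bigl(1+\frac2D\Bigr)Kq+O(K).
\end{aligned} \tag{9}
$$

Subtracting (9) from (8) proves the claim. ∎

**Main proof of Proposition 1.** The test builds the instance of Appendix B.1 and runs the learner on it. It accepts if $G\ge\theta:=K\lceil\sqrt q\rceil$. This takes polynomial time.

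Since $q\to\infty$, we have $(4A)^K2^{-\theta}\le2^{-K}$ for large $K$. Lemma 1 gives the second property.

For the first property, fix forecasts and outcomes for which the comparator of Lemma 4 exists. The regret guarantee gives $\mathbb EG\ge\gamma Kq-O(K)$, where the expectation is over the learner's coins. Since $G\le T$ always, $\mathbb EG\le\theta+T\,\mathbb P(G\ge\theta)$. Therefore

$$
\mathbb P(G\ge\theta)\ge\frac{\gamma q-\lceil\sqrt q\rceil-O(1)}{14\lambda}\ge\frac2\lambda
$$

for large $K$. The comparator exists with probability at least $1/2$, which completes the proof. ∎

### B.3 Two lemmas on random instances

A *partite $q$-column instance* has $M$ equations with independent uniform index tuples $(i_1,\dots,i_r)\in[N]^r$ and labels $b\in\mathbb F_2^q$. In the planted case,

$$
b=x_{1,i_1}+\dots+x_{r,i_r}+\xi,
$$

where the vectors $x_{l,i}$ are independent and uniform, and all noise bits are independent Bernoulli$(\eta)$. In the null case, the labels are independent and uniform.

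**Lemma 5 (Columns and amplification).** *Let $M\le N^{\beta_0}$ and $q\le\log N$ be efficiently computable from $N$, and let $\eta$ be a rational constant. Suppose a polynomial-time test has advantage at least $1/\log^2N$ on partite $q$-column instances for all large $N$. Then $\mathrm{XOR}(r,\beta)$ fails for every $\beta>\beta_0$.*

*Proof.* Given the index tuples, the columns are independent, and we can sample a column of either kind ourselves. Place a one-column challenge in a uniformly random column. Fill the earlier columns with planted labels and the later ones with null labels. The acceptance probabilities telescope, so this one-column test has advantage at least $\alpha:=1/\log^3N$.

Now take an instance from Section 2.2 with $N'$ variables and $\lceil N'^\beta\rceil$ equations. Put $N=\lfloor N'/r\rfloor$, and fix $r$ disjoint sets of $N$ variables. Keep the equations that have one variable in each set. Each equation is kept with probability tending to $r!/r^r$, and the kept index tuples are independent and uniform. With probability $1-o(1)$, they supply $J=\lceil\alpha^{-2}\log N\rceil$ batches of $M$ equations.

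To each batch, add the noiseless labels of a fresh uniform secret. The batches become independent planted instances in the planted case, and remain independent null instances in the null case. Run the one-column test on them, and also on $J$ null batches that we generate. Accept if the first acceptance rate exceeds the second by $\alpha/2$. By Hoeffding's inequality, both error probabilities are $e^{-\Omega(J\alpha^2)}+o(1)=o(1)$. ∎

A *grouping rule* is a deterministic map $F$ that takes a list of $K$ keys to a $D$-to-one map $[K]\to[K/D]$. To *apply $F$ with shuffling* to a list $\kappa$, draw a uniform permutation $\tau$ of $[K]$ and output $F(\kappa\circ\tau)\circ\tau^{-1}$.

**Lemma 6 (Shuffling).** *If the keys are i.i.d., the output is uniform among the $D$-to-one maps. Each such map has probability at most $(eD/K)^K$.*

*Proof.* The list $\kappa\circ\tau$ is independent of $\tau$. Given this list, the output is a fixed $D$-to-one map composed with a uniform permutation, so it is uniform. Each value has probability $(D!)^{K/D}/K!\le D^K(e/K)^K$. ∎

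### B.4 Optimality of the coefficient two

**Sketch of proof of Theorem 1.**

- Group the equations by each of their halves to obtain a diffuse graph with an explanation of small rank (Lemma 7).
- Apply the test of Proposition 1 and amplify its advantage (Lemma 5).

**Lemma 7 (Local low rank from 4-XOR).** *Fix an even $h$, put $D=h^2$, and let $K$ be the largest multiple of $D$ with $K\le N^{2-1/(2h)}$. There is a randomized polynomial-time map from partite $q$-column instances with $r=4$ and $M=K$ to labelled $D$-graphs with the following properties.*

1. *In the null case, the graph is $(eD)^2$-diffuse, and the labels are independent and uniform given the graph.*
2. *In the planted case, the labels have a $(5/h,\eta)$-explanation with probability $1-o(1)$.*

*Proof.* Each equation becomes an edge and keeps its label. Its left key is $(i_1,i_2)$, and its right key is $(i_3,i_4)$.

Consider the following grouping rule. While there are $D$ ungrouped items whose keys form a product $S\times S'$ with $|S|=|S'|=h$, make them a group. When no such items remain, split the rest into groups of size $D$ in list order. Exhaustive search over $(S,S')$ takes polynomial time.

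Apply this rule with independent shuffles to the left keys and to the right keys, and call the results $L$ and $R$. The two key lists are independent, and each is i.i.d. Lemma 6 therefore gives diffuseness. The graph does not depend on the labels, which proves the first property.

When the search stops, the distinct keys of the remaining items form a bipartite graph with no $K_{h,h}$. By the Kővári–Sós–Turán theorem, there are $O(N^{2-1/h})=o(K)$ such keys. The expected number of items whose key repeats an earlier key is at most $K^2/N^2=o(K)$. By Markov's inequality, only $o(K)$ items remain on each side, with probability $1-o(1)$.

In the planted case, take $w_{e,g}=x_{1,i_1}+x_{2,i_2}$ at the left endpoint of $e$, and $w_{e,g'}=x_{3,i_3}+x_{4,i_4}$ at the right endpoint. Let $\xi_e$ be the noise of the equation. The vectors of a product group lie in the span of $2h$ secret vectors. Each remaining item adds at most one dimension. The total dimension is therefore at most

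$$
2\cdot\frac K{h^2}\cdot2h+o(K)\le\frac{5K}h.
$$

The noise has at most $2\eta Kq$ ones with probability $1-o(1)$, by Chebyshev's inequality. ∎

**Main proof of Theorem 1.** Put $c=2-\varepsilon$. Choose an even $h$ large enough and a rational $\eta$ small enough that, with $D=h^2$ and $\rho=5/h$, we have $3/D<\varepsilon$ and (5) holds. The family consists of the parameters (4) for large multiples $K$ of $D$. It has all the stated size properties.

Suppose an efficient learner has worst-case expected regret at most $B_c$ on all but finitely many members. Compose the map of Lemma 7 with the test of Proposition 1. For large $N$, the resulting test has advantage at least

$$
\frac{1-o(1)}\lambda-2^{-K}\ge\frac1{\log^2N}.
$$

By Lemma 5, $\mathrm{XOR}(4,\beta)$ fails for $2-1/(2h)<\beta<2$. This contradicts Assumption 1 and proves the lower bound.

Now suppose an efficient learner attains a coefficient $c'<2$ with constant $C$. Choose $\varepsilon\in(0,1)$ with $c'<2-\varepsilon$. Since $T/k\to\infty$ along the family, $B_{c'}+Ck\le B_{2-\varepsilon}$ for all large members, which is impossible. Coefficient $2$ is attained by (2). ∎

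### B.5 A separation under a weaker assumption

**Sketch of proof of Theorem 2.**

- Split each equation into $r-1$ edges and group equal variables, which saves one dimension per equation (Lemma 8).
- Conclude with Proposition 1 and Lemma 5.

**Lemma 8 (A rank saving at any superlinear density).** *Fix $r\ge3$, $\beta_0>1$ and a multiple $D$ of $2(r-1)$. Let $M$ be the largest multiple of $D$ with $M\le N^{\beta_0}$, and put $K=(r-1)M$. There is a randomized polynomial-time map from partite $q$-column instances with $M$ equations to labelled $D$-graphs with $K$ edges with the following properties.*

1. *In the null case, the graph is $(r-1)(eD)^2$-diffuse, and the labels are independent and uniform given the graph.*
2. *In the planted case, the labels have a $\bigl(1-\frac1{r-1}+\frac3D,\ \eta\bigr)$-explanation with probability $1-o(1)$.*

*Proof.* For an equation with label $b$, create $r-1$ edges. Choose their labels $z_1,\dots,z_{r-1}$ uniformly subject to $z_1+\dots+z_{r-1}=b$. Give edge $l$ the key $(l,i_l)$.

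To define $L$, apply with shuffling the rule that sorts the edges by key and cuts the sorted list into groups of $D$. To define $R$, sort the equations by $i_r$, cut them into groups of $D/(r-1)$, and send all edges of an equation to its group. Finally, renumber the edges by an independent uniform permutation.

In the null case, the labels are independent and uniform given the graph. To check diffuseness, suppose first that the $K$ keys were i.i.d. uniform on $[r-1]\times[N]$, independently of the indices $i_r$. By Lemma 6, $L$ would be uniform and independent of $R$. After the renumbering, both maps would be uniform and independent. The actual law of the keys has density at most $(r-1)^K$ with respect to this i.i.d. law. This proves the first property.

In the planted case, assign the noise of each equation to its last edge, and zero noise to its other edges. The left vector of edge $l$ is $x_{l,i_l}$. Its right vector is $z_l+x_{l,i_l}$ plus the noise assigned to it.

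The dimension of a left group is at most its number of distinct keys. Since the list is sorted, these numbers sum to at most $K/D+(r-1)N$.

The right vectors of one equation sum to $x_{r,i_r}$. A right group is therefore spanned by $r-2$ vectors per equation, together with the vectors $x_{r,i}$ that occur in the group. The right dimensions thus sum to at most $(r-2)M+K/D+N$.

The total is at most $\bigl(1-\frac1{r-1}+\frac2D\bigr)K+rN$, and $rN\le K/D$ for large $N$. The noise has at most $2\eta Mq\le2\eta Kq$ ones with probability $1-o(1)$. ∎

**Main proof of Theorem 2.** Suppose an efficient learner attains a coefficient $c'<1+\frac1{r-1}$. Choose $c>0$ with $c'<c<1+\frac1{r-1}$, and a rational $\beta_0\in(1,\beta)$. Choose a multiple $D$ of $2(r-1)$ large enough and a rational $\eta$ small enough that (5) holds with $\rho=1-\frac1{r-1}+\frac3D$.

At the parameters (4) we have $T/k\to\infty$, so the learner has expected regret at most $B_c$ for all large $K$. Composing the map of Lemma 8 with the test of Proposition 1 gives advantage at least $(1-o(1))/\lambda-2^{-K}\ge1/\log^2N$. By Lemma 5, $\mathrm{XOR}(r,\beta)$ fails, which contradicts the hypothesis. ∎
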